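# Local convergence with polynomially many function values under center conditions: optimal radii in non-Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an initial point may lie from a solution of $n$ real nonlinear equations if that solution is to be found from polynomially many function values. The derivative at the solution is unknown, but bounds on its norm and on the norm of its inverse are given. Only evaluations are counted, not arithmetic. Under the one-point center-Lipschitz condition with constant $L$, the optimal radius in $\ell_p^n$ is $2^{-|1-2/p|}/L$ for every $1\le p\le\infty$. Beyond it at least exponentially many evaluations are needed, even with derivatives and randomization. For $1\le p\le2$ and $p=\infty$ we also find the optimal radius for concave majorants. Under the two-point center-Lipschitz condition on divided differences, the largest radius valid in all norms is $\sigma/L$, where $\sigma=0.7462\ldots$ solves $17\sigma^3+66\sigma^2-48\sigma-8=0$. This radius is optimal in $\ell_1^n$, whereas in the maximum norm the optimal radius is $1/L$.

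*AMS Subject Classification:* 65H10, 65J15, 65Y20, 46B20.

*Keywords and phrases:* radius of convergence, divided difference, center-Lipschitz condition, von Neumann–Jordan constant, Borsuk–Ulam theorem.

## 1. Introduction

Argyros and George in [1] analysed the derivative-free method of Grau-Sánchez, Noguera and Amat [5], given for $k=0,1,2,\dots$ by

$$y_k=x_k-A_k^{-1}F(x_k),\qquad z_k=y_k-B_k^{-1}F(y_k),\qquad x_{k+1}=z_k-B_k^{-1}F(z_k),\tag{1}$$

where $A_k=[x_k+F(x_k),x_k-F(x_k);F]$ and $B_k=2[y_k,x_k;F]-A_k$. Their basic hypothesis at a solution $x^*$ of $F(x)=0$ is the center condition

$$\|F'(x^*)^{-1}([x,y;F]-F'(x^*))\|\le\omega_0(\|x-x^*\|,\|y-x^*\|).\tag{2}$$

From (2) and further conditions they compute a radius of convergence, which shows how good the initial point has to be. Such a radius belongs to one method and one proof. In this paper we ask what radius the center condition itself allows, when every method that uses a reasonable number of function values is admitted.

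Throughout, $X$ and $Y$ are real normed spaces of dimension $n$, and $B(x,\rho)$, $\bar B(x,\rho)$ are the open and closed balls. We have an operator $F\colon X\to Y$, a zero $x^*$ of $F$ and an invertible linear map $J\colon X\to Y$, which plays the role of $F'(x^*)$. A method knows neither $x^*$ nor $J$. It knows the norms, a point $x_0$, and numbers $r>0$, $\kappa\ge1$ such that

$$\|x_0-x^*\|\le r,\qquad\|J\|\le\kappa,\qquad\|J^{-1}\|\le\kappa.\tag{3}$$

It also knows a *majorant* $\omega\colon[0,\infty)\to[0,\infty)$. We always assume that $\omega$ is continuous, concave and nondecreasing, with $\omega(0)<1<\sup\omega$. Put $\psi(t)=t\omega(t)$ and define $r_0$ by $\omega(r_0)=1$. The *one-point condition* is

$$\|J^{-1}F(x)-(x-x^*)\|\le\psi(\|x-x^*\|),\qquad x\in B(x^*,r_0).\tag{A}$$

It follows from (2) with $y=x^*$ and $\omega(t)=\omega_0(t,0)$, and it makes $x^*$ the only zero in $B(x^*,r_0)$. The *Lipschitz case* is $\omega(t)=Lt/2$, $r_0=2/L$.

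Both examples in [1] have $\omega_0(s,t)=L(s+t)/2$. Then (2) gives the *two-point condition*

$$\|J^{-1}(F(x)-F(y))-(x-y)\|\le\frac L2\big(\|x-x^*\|+\|y-x^*\|\big)\|x-y\|,\qquad x,y\in B(x^*,2/L).\tag{B}$$

For continuously differentiable $F$ this is the center-Lipschitz condition $\|J^{-1}F'(x)-I\|\le L\|x-x^*\|$. Clearly (B) implies the Lipschitz case of (A). Nothing is assumed outside the indicated balls.

Consider a sequence of spaces of growing dimension, and one of the two conditions.

- A radius $r$ is *tractable* if some deterministic method always finds a point within $\varepsilon$ of $x^*$ from a number of values of $F$ that is polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$.
- A radius $r$ is *intractable* if there are $\kappa,\varepsilon,c>0$ such that, for large $n$, no randomized method with at most $e^{cn}$ queries finds such a point with probability at least $2/3$ for every admissible $F$ of class $C^\infty$. Here a query is a segment, and the reply consists of $F$ and all its derivatives along that segment. In particular, it determines the divided difference $\int_0^1F'(y+\theta(x-y))\,d\theta$ used in [1].

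A number is the *optimal radius* if all smaller radii are tractable and all larger ones are intractable. We prove that the optimal radii are as follows.

| Condition | Space | Optimal radius |
|---|---|---|
| (A), Lipschitz case | $\ell_p^n$, $1\le p\le\infty$ | $2^{-\lvert1-2/p\rvert}/L$ |
| (A) | $\ell_p^n$, $1\le p\le2$ | $\max_{t\le r_0}t(1-\omega(t)^p)^{1/p}$ |
| (A) | $\ell_\infty^n$ | $\max_{t\le r_0}t(1-\omega(t))$ |
| (B) | $\ell_1^n$ | $\sigma/L$, $\ \sigma=0.7462\ldots$ |
| (B) | $\ell_2^n$ and $\ell_\infty^n$ | $1/L$ |

Radii below the values in the third and fourth rows are tractable in every norm, under (A) and (B) respectively. These two values are therefore the best radii that do not depend on the norm. The maximum norm is a worst norm under (A) and a best one under (B).

In the Lipschitz case, minimizing $\|F\|$ over a fine net of $\bar B(x_0,r)$ locates $x^*$ whenever $r<1/L$. So for each $p\ne2$ there is a range of radii in which (A) determines the solution, but exponentially many evaluations are needed to find it.

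Two restrictions should be kept in mind. Our methods work through an exponentially long list of linear models, so they are economical in evaluations but not in arithmetic. Also, we obtain only bounds under (A) for non-Lipschitz majorants when $2<p<\infty$, and under (B) when $p\notin\{1,2,\infty\}$.

The classical sharp radii concern single methods. Newton's method has radius $2/(3L)$ under the full Lipschitz condition on $F'$ [13, 14], and the sharp uniqueness radius $2/L$ is in [15]. Notice that $\sigma>2/3$, although (B) is weaker and no derivatives are used. Fixed points of contractions, for which the linear part is known, can be found with polynomially many queries. This was shown by Chen, Li and Yannakakis [3] for $\ell_\infty^n$ and by Haslebacher, Lill, Schnider and Weber [6] for $\ell_p^n$. From these papers we take the idea of using a topological theorem to choose a query that discards a fixed share of the candidates; compare also the halving algorithm in [11]. Our candidates include the unknown operator $J^{-1}$. For monotone equations, Jacobians are learned online in [8]. Hiding a solution in a random direction is a standard device for lower bounds [12].

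Section 2 contains the convergence analysis. Section 3 shows that the radii are optimal. The examples of [1] are revisited in the last section.

## 2. Local convergence

We first define some parameters and scalar functions. Let $\zeta$ range over the two-valued real random variables with $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1$. We say that $X$ has *exponent* $s\in[1,2]$ if

$$(\mathbb E\|z+\zeta y\|^2)^{1/2}\le(\|z\|^s+\|y\|^s)^{1/s}\qquad\text{for all }z,y\in X\text{ and all }\zeta.\tag{4}$$

Every space has exponent $1$, by the triangle inequality.

The space $\ell_p^n$ has exponent $s=\min\{p,p'\}$, where $1/p+1/p'=1$. This is an inequality of Clarkson type, and it has the usual proof. Over the complex numbers, $(z,y)\mapsto z+\zeta y$ has norm at most one from $\ell_1^2(\ell_u^n)$ to $L_2(\ell_u^n)$ for $u=1,\infty$, and from $\ell_2^2(\ell_2^n)$ to $L_2(\ell_2^n)$. By the Riesz–Thorin theorem for mixed norms [2], this bound persists when the reciprocals of the exponents are replaced by convex combinations. Giving the second case the weight $2-2/s$ yields (4).

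Let $C(X)$ be the least constant such that

$$\mathbb E\|z+\zeta y\|^2\le C(X)(\|z\|^2+\|y\|^2)\qquad\text{for all }z,y,\zeta.$$

Then $1\le C(X)\le2$. If only $\zeta=\pm1$ is allowed, we get the von Neumann–Jordan constant $C_{NJ}(X)$. It equals $1$ exactly for Euclidean spaces [9], and it equals $2^{|1-2/p|}$ for $\ell_p^n$ with $n\ge2$ [4].

Define the radius

$$R_s=\max_{0\le t\le r_0}\big(t^s-\psi(t)^s\big)^{1/s}.\tag{5}$$

Let $t_*\in(0,r_0)$ be a maximizer and put $\rho_s=\psi(t_*)$. In the Lipschitz case $R_s=2^{1-2/s}/L$.

Let $\sigma=0.7462\ldots$ be the only positive root of $17\sigma^3+66\sigma^2-48\sigma-8$. Define the cubic

$$Q(t)=t^3-3\sigma t^2+2\sigma(1-\sigma)t+2\sigma^2=4\sigma(1-\sigma)t+(t-\sigma)(t^2-2\sigma t-2\sigma).\tag{6}$$

Its discriminant is $4\sigma^3(17\sigma^3+66\sigma^2-48\sigma-8)=0$. Both critical points of $Q$ are positive and $Q(0)>0$, so the double root is the larger critical point $t_0=1.4025\ldots$. Define

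$$\theta_0=\frac{1-\sigma}{t_0-\sigma}=0.3866\ldots,\qquad\rho_0=\frac{t_0}2+\frac\sigma{t_0}=1.2333\ldots.$$

Then $\sigma<\rho_0$, $\ \rho_0+\sigma<2$, and

$$\rho_0+\sigma-2\sigma\theta_0=t_0,\qquad(1-\sigma)\rho_0=2\sigma t_0\theta_0^2.\tag{7}$$

The first equality is $Q(t_0)=0$. The second follows on putting $t=t_0$ in the identity

$$(t^2+2\sigma)(t-\sigma)^2-4\sigma(1-\sigma)t^2=t(t-\sigma)Q'(t)-(2t-\sigma)Q(t).$$

**Theorem 2.1.** *Suppose that (3) holds, that $0<\varepsilon\le r$, and that one of the following is true.*

*(i) Condition (A) holds, $X$ has exponent $s$ and $r<R_s$. Put $\gamma=(R_s^2-r^2)/(4\rho_s^2)$.*

*(ii) The Lipschitz case of (A) holds and $r<1/(LC(X))$. Put $\gamma=1-LC(X)r$.*

*(iii) Condition (B) holds and $r<\sigma/L$. Put $\gamma=(1-Lr/\sigma)/2$.*

*(iv) Condition (B) holds, $X=\ell_\infty^n$ and $r<1/L$. Put $\gamma=1-Lr$.*

*Then a deterministic method finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$. In cases (i)–(iii) it uses*

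$$O\Big(n^3\log\frac{2\kappa}\gamma+n^2\log\frac r\varepsilon\Big)\tag{8}$$

*values of $F$. In case (iv) the bound (8) is multiplied by $n$. The implied constants are absolute.*

From now on $x_0=0$. We need two lemmas. The first is a counting version of the Krein–Krasnosel'skii–Milman lemma [10, Chapter IV, §2], which also rests on the Borsuk–Ulam theorem.

**Lemma 2.2.** *Let $S$ be the unit sphere of a normed space of dimension $n+1$, and let $V$ be a finite set. For $h\in V$, let $U_h\subseteq S\times Y$ be open and invariant under $(w,f)\mapsto(-w,-f)$, with convex sections $\{f:(w,f)\in U_h\}$. Say that $h$ rejects $(w,f)$ if $(w,f)\notin U_h$.*

*Suppose that, for each $w\in S$, at least $m>0$ elements of $V$ reject $(w,0)$. Then there is $w\in S$ such that, for every $f\in Y$, at least $m/(n+1)$ elements reject $(w,f)$.*

*Proof.* Let $\mathcal A(w)$ be the set of $f$ for which fewer than $m/(n+1)$ elements reject $(w,f)$. Suppose that every $\mathcal A(w)$ is nonempty. If $f\in\mathcal A(w)$, then $f\in\mathcal A(w')$ for $w'$ near $w$. A partition of unity therefore gives a continuous $\Phi\colon S\to Y$ with $\Phi(w)\in\operatorname{conv}\mathcal A(w)$.

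By the Borsuk–Ulam theorem, $\Phi(w)=\Phi(-w)$ for some $w$. Since $\mathcal A(-w)=-\mathcal A(w)$, we get $0\in\operatorname{conv}\mathcal A(w)$. By Carathéodory's theorem, $0$ is a convex combination of some $f_0,\dots,f_n\in\mathcal A(w)$. By convexity, an element that rejects $(w,0)$ rejects some $(w,f_i)$. Fewer than $m$ elements do so, which is a contradiction. ∎

The elements of $V$ will be *models* $h=(H,y)$, where $H\colon Y\to X$ is linear, $\|H\|\le\kappa$ and $\|y\|\le r$. A ball of radius $a$ in dimension $d$ has a $\tau$-net with at most $(1+2a/\tau)^d$ points. So, given $\gamma\in(0,1]$ and $\tau>0$, we can fix a set $V_0$ of models, independent of $F$, with

$$|V_0|\le(1+32\kappa^2/\gamma)^{n^2}(1+2r/\tau)^n,\tag{9}$$

which always contains a model $h^*=(H,y)$ satisfying

$$\|HJ-I\|\le\gamma/16,\qquad\|y-x^*\|\le\tau.\tag{10}$$

**Lemma 2.3.** *Suppose that (3) holds, $0<\gamma\le1$, $0<\varepsilon\le r$, and that $G\colon X\to Y$ satisfies*

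$$\|J^{-1}G(z)-(z-x^*)\|\le(1-\gamma)\|z-x^*\|\qquad\text{for all }z\in X.\tag{11}$$

*Then a point within $\varepsilon$ of $x^*$ can be found from a number of values of $G$ bounded by (8).*

*Proof.* Replacing $G(z)$ by $G(rz)/r$, we may assume that $r=1$. Put $\tau=\gamma^2\varepsilon/(20\kappa^2)$. Let

$$S=\{(b,c)\in X\times\mathbb R:\max(\|b\|,|c|)=1\},$$

and define $U_{(H,y)}$ by the inequality $\|Hf-(b-cy)\|<\|b-cy\|$. Every model rejects $f=0$, so Lemma 2.2 applies with $m=|V|$.

While $V_k$ is nonempty, take the point $(b,c)$ that the lemma gives for $V_k$, with its sign chosen so that $c\ge0$. Put

$$c'=c+\tau,\qquad z_k=b/c',\qquad f=c'G(z_k).$$

Obtain $V_{k+1}$ by deleting the models that reject $((b,c),f)$. No model is left after at most $1+(n+1)\ln|V_0|$ steps. By (9), this number is bounded by (8).

Consider the step at which $h^*=(H,y)$ is deleted, and put $d=\|b-c'x^*\|$. The vectors $b-cy$ and $b-c'x^*$ differ by at most $2\tau$, and $\|J^{-1}f\|\le2d$. Using (10) and (11), we get

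$$d-2\tau\le\|b-cy\|\le\|Hf-(b-cy)\|\le(1-\gamma)d+\gamma d/8+2\tau.$$

Hence $d\le5\tau/\gamma\le1/4$. Either $c=1$, or $\|b\|=1$ and $d\ge1-c'$. In both cases $c'\ge1/2$. So $\|z_k-x^*\|\le10\tau/\gamma$ and $\|G(z_k)\|\le20\kappa\tau/\gamma$.

Let $\hat x$ be an evaluated point with the smallest $\|G\|$. By (11), we have $\gamma\|\hat x-x^*\|\le\kappa\|G(\hat x)\|\le20\kappa^2\tau/\gamma=\gamma\varepsilon$. ∎

*Proof of Theorem 2.1.* In cases (i)–(iii) we construct an operator $G$ satisfying (11), each value of which costs at most three values of $F$. Lemma 2.3 then applies. The operator $G$ equals $F$ on a ball $\bar B(0,\rho)$ and is obtained by extrapolation outside it.

*Cases (i) and (ii).* For $\|z\|>\rho$, put $\mu=\rho/\|z\|$ and $x=\mu z$. Extrapolate by the central divided difference:

$$G(z)=\frac{F(x)+F(-x)}2+\frac{F(x)-F(-x)}{2\mu}.\tag{12}$$

Let $\xi=\pm1$ be a random sign with mean $\mu$. We shall choose $\rho$ so that

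$$\mathbb E\,\psi(\|x-\xi y\|)\le(1-\gamma)\|x-\mu y\|\qquad\text{whenever }\|x\|=\rho,\ \|y\|\le r,\ 0\le\mu\le1.\tag{13}$$

This suffices. Taking $\mu=1$ and $y=-rx/\rho$ in (13) gives $\omega(\rho+r)\le1-\gamma$. So $\bar B(0,\rho)\subset B(x^*,r_0)$, and (11) holds on $\bar B(0,\rho)$. Outside that ball,

$$\mu G(z)=\tfrac{1+\mu}2F(x)-\tfrac{1-\mu}2F(-x),\qquad\mu(z-x^*)=\tfrac{1+\mu}2(x-x^*)-\tfrac{1-\mu}2(-x-x^*),$$

so (11) follows from (A) and (13) with $y=x^*$.

To prove (13), put $m=\|x-\mu y\|$ and $v=r\sqrt{1-\mu^2}$. For $\mu<1$ we can write $x-\xi y=(x-\mu y)+\zeta\sqrt{1-\mu^2}\,y$ with $\zeta$ as in (4). For $\mu=1$ the second term is absent. Since $|m-\rho|\le\mu r$, for every $K\ge1$ we have

$$m^2+Kv^2\le2\rho m-\rho^2+Kr^2.\tag{14}$$

In case (ii), take $\rho=r$ and $K=1$. Then

$$\mathbb E\,\psi(\|x-\xi y\|)\le\tfrac L2C(X)(m^2+v^2)\le LC(X)rm,$$

which is (13).

In case (i), put $q=\omega(t_*)\in(0,1)$, $\alpha=q^s$ and $\rho=\rho_s=qt_*$. By (5), $\psi(t)\ge(t^s-R_s^s)^{1/s}$ near $t_*$, with equality at $t_*$. A concave function that is touched from below by a differentiable one is differentiable at the point of contact. So $\omega'(t_*)$ exists and $\psi'(t_*)=q^{1-s}$.

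The tangent $a+bt$ to $\omega$ at $t_*$ thus satisfies

$$a,b\ge0,\qquad a+bt_*=q,\qquad a+2bt_*=q^{1-s}.$$

It follows that $\alpha\ge1/2$, and hence $R_s\le\rho$. Moreover, for all $t\ge0$,

$$\psi(t)\le at+bt^2\le\frac{at_*}2+\frac{a+2bt_*}{2t_*}\,t^2=\rho-\frac\rho{2\alpha}+\frac{q^{2-s}}{2\rho}\,t^2.\tag{15}$$

Let $K=(\alpha/(1-\alpha))^{2/s-1}\ge1$. Then $KR_s^2=\rho^2(1-\alpha)/\alpha$. By (4) and the convexity of $t^{2/s}$,

$$\mathbb E\|x-\xi y\|^2\le(m^s+v^s)^{2/s}\le\alpha^{1-2/s}m^2+(1-\alpha)^{1-2/s}v^2=q^{s-2}(m^2+Kv^2).$$

Combining this with (14), (15) and $m\le2\rho$, we obtain

$$\mathbb E\,\psi(\|x-\xi y\|)\le m-\frac{K(R_s^2-r^2)}{2\rho}\le(1-\gamma)m,$$

which is (13).

*Case (iii).* We first show that, for $0<\theta\le1$ and $|T-\rho_0/\theta|\le\sigma$,

$$g(T):=T-\tfrac12\big(\theta T+(1-\theta)\sigma\big)^2-\sigma\rho_0\frac{1-\theta}\theta\ge0.\tag{16}$$

Since $g$ is concave, it is enough to check the endpoints. At the right endpoint,

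$$g=\frac{(1-\sigma)\rho_0}\theta+\sigma\rho_0+\sigma-\tfrac12(\rho_0+\sigma)^2\ge(\rho_0+\sigma)-\tfrac12(\rho_0+\sigma)^2>0.$$

At the left endpoint $g$ equals

$$P(\theta)=\frac{(1-\sigma)\rho_0}\theta+\sigma\rho_0-\sigma-\tfrac12(\rho_0+\sigma-2\sigma\theta)^2.$$

By (7), $P(\theta_0)=t_0\rho_0-\sigma-t_0^2/2=0$ and $P'(\theta_0)=0$. The cubic $\theta P(\theta)$ has leading coefficient $-2\sigma^2$ and constant term $2\sigma t_0\theta_0^2$. Therefore

$$\theta P(\theta)=2\sigma(\theta-\theta_0)^2(t_0-\sigma\theta)\ge0,$$

and (16) follows.

Now put $\vartheta=Lr/\sigma<1$, $\rho=\rho_0r/\sigma$ and $\delta=(1-\vartheta)r$. For $\|z\|>\rho$, put $\theta=\rho/\|z\|$ and

$$G(z)=F(\theta z)+(\|z\|-\rho)\,\frac{F(\delta z/\|z\|)-F(0)}\delta.\tag{17}$$

Since $L(\rho+r)/2<\vartheta$, all points used lie in $B(x^*,2/L)$, and (11) holds on $\bar B(0,\rho)$.

For $\|z\|>\rho$, let $T=\|z-x^*\|$. Then $|T-\rho/\theta|\le r$, $\ \|z\|-\rho\le T$ and $\|\theta z-x^*\|\le\theta T+(1-\theta)r$. We use (B), and then (16) with all lengths multiplied by $r/\sigma$, to get

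$$\begin{aligned}\|J^{-1}G(z)-(z-x^*)\|&\le\frac L2\big(\theta T+(1-\theta)r\big)^2+L\Big(r+\frac\delta2\Big)(\|z\|-\rho)\\&\le\vartheta T+\frac{L\delta}2T\le(1-\gamma)T.\end{aligned}$$

*Case (iv).* Here we apply Lemma 2.2 directly, with queries adapted to the remaining models. Rescale so that $L=1$, and put $\tau=\gamma\varepsilon/(32\kappa^2)$.

Let $V$ be the current nonempty set of models. For nonempty $V'\subseteq V$, consider the smallest box that contains the points $y$ of its models. Let $a$ be its center and $d_j\le r$ its half-sides. For $\iota=\pm1$ put

$$V_j^\iota=\{(H,y)\in V':\iota(y_j-a_j)\ge d_j-1/4\}.$$

Start from $V'=V$. As long as some $V_j^\iota$ has fewer than $|V|/(8n)$ elements, remove it from $V'$ and recompute the box. The first $8n$ removals cannot exhaust $V$. Each of them shortens a side by more than $1/4$, and all sides are shorter than $2$. So the process stops after at most $7n$ removals, and then every $V_j^\iota$ has at least $|V|/(8n)$ elements.

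Let $D=\operatorname{diag}(1-d_j)$ and $S=\{(u,c):\max(\|u\|_\infty,|c|)=1\}$. Models outside $V'$ reject nothing. For $h=(H,y)\in V'$, define $U_h$ by two requirements:

(a) if $|c|=1$, then $\|cHf-(z-y)\|<\|z-y\|$, where $z=a+cDu$;

(b) if $|u_j|=1$, $h\in V_j^\iota$ and $\iota u_jc\le0$, then $u_j(Hf)_j>0$.

These are strict inequalities imposed on closed subsets of $S$, so $U_h$ is open. It is symmetric and has convex sections. At every point of $S$, at least $|V|/(8n)$ models reject $f=0$.

Take $(u,c)$ from Lemma 2.2, with $c\ge0$. With $\delta=\gamma/2$, compute

$$f=F(a+Du)\quad\text{if }c>0,\qquad f=\frac{F(a+\delta u)-F(a)}\delta\quad\text{if }c=0.$$

Delete from $V$ the models that reject $((u,c),f)$, and repeat. No model is left after at most $1+8n(n+1)\ln|V_0|$ steps.

Consider the step at which $h^*=(H,y)$ is deleted. Then $h^*\in V'$. So $\|a-x^*\|\le r+\tau$, and $z=a+Du$ satisfies $d:=\|z-x^*\|\le1+\tau\le33/32$.

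We claim that (b) holds for $h^*$. If $c>0$, then $\iota=-u_j$ in (b), so $u_j(z_j-y_j)\ge3/4$. Also $\|J^{-1}f\|\le2$. Thus (B) and (10) give

$$u_j(Hf)_j\ge\tfrac34-\tfrac1{32}-\tfrac12\big(\tfrac{33}{32}\big)^2-\tfrac18>0.$$

If $c=0$, then (B) gives $\|J^{-1}f-u\|\le r+\tau+\gamma/4\le1-\gamma/2$, so $u_j(Hf)_j\ge\gamma/2-\gamma/8>0$.

Hence (a) fails, and $c=1$. Since $\|J^{-1}f\|\le2d$, we get

$$d-\tau\le\|Hf-(z-y)\|\le d^2/2+d/8+\tau\le3d/4+\tau.$$

So $d\le8\tau$, $\|z\|\le1$ and $\|F(z)\|\le16\kappa\tau$.

Let $\hat x$ have the smallest residual among the evaluated points of $\bar B(0,1)$. Since $\|\hat x-x^*\|\le1+r$, condition (B) gives $\frac\gamma2\|\hat x-x^*\|\le\kappa\|F(\hat x)\|\le16\kappa^2\tau$. That is, $\|\hat x-x^*\|\le\varepsilon$. ∎

**Remark 2.4.** In the Lipschitz case the theorem is needed only until the error bound $h$ reaches $1/(12nL)$. From then on one can use forward differences of step $h$ along an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. By (A), the resulting linear map $M$ satisfies $\|J^{-1}M-I\|\le\frac52nLh$. The point $x-M^{-1}F(x)$ then has error at most $6nLh^2$. So the final accuracy costs only $O(n\log\log(1/\varepsilon))$ further values as $\varepsilon\to0$.

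## 3. Optimality of the radii

For a normed space $E$, let $\ell_p^m(E)$ denote the $\ell_p$-sum of $m$ copies of $E$. In this section $Y=X$.

**Theorem 3.1.** *The radius $r$ is intractable in each of the following cases.*

*(i) Condition (A), $X=\ell_p^n$, $1\le p\le2$, and $r>R_p$.*

*(ii) Condition (A), $X=\ell_p^n$, $2\le p\le\infty$, and $r>\sup_{t\ge0}(2^{1/p}t-\psi(t))$.*

*(iii) The Lipschitz case of (A), $X=\ell_2^m(E)$ with a fixed finite-dimensional $E$, and $r>1/(LC_{NJ}(E))$.*

*(iv) Condition (B), $X=\ell_1^n$, and $r>\sigma/L$.*

*(v) Condition (B), any norms, and $r\ge1/L$.*

*Proof.* We begin with (v). Take a unit vector $b$ and a unit functional $\varphi$ with $\varphi(b)=1$. The operator

$$F(x)=x-\varphi(x)b+\Big(\frac L2\varphi(x)^2-\frac1{2L}\Big)b$$

satisfies (B) with $x^*=b/L$ and $J=I$. It also satisfies (B) with $x^*=-b/L$ and $Jx=x-2\varphi(x)b$. In both cases (3) holds with $\kappa=3$. So for $\varepsilon<1/L$ no number of queries suffices.

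For the other cases we make two reductions.

First, it is enough to treat the range of a norm-one projection $\Pi$ of bounded codimension. An operator $F$ on that range extends to $F(\Pi x)+x-\Pi x$. This preserves (A) and (B) and increases $\kappa$ by at most $2$. A method for the extension gives one for $F$. We may therefore assume that the number of summands is a multiple of any fixed integer.

Second, it is enough to construct a fixed operator $F_0$, a random admissible $F\in C^\infty$ and a random closed set $Z$ such that

$$x^*\in Z\subseteq\bar B(0,\Lambda_0),\qquad F=F_0\text{ outside }Z,\qquad\mathbb P\big(\bar B(x,\eta)\cap Z\ne\emptyset\big)\le e^{-cn}\ \text{ for all }x.\tag{18}$$

Here $\kappa,\Lambda_0,\eta,c$ must not depend on $n$. Indeed, fix the random choices of a method with $k$ queries and run it on $F_0$. The parts of its segments in $\bar B(0,\Lambda_0)$ are covered by at most $k(1+\Lambda_0/\eta)$ balls of radius $\eta$. Add one such ball around its output. If all these balls miss $Z$, the method runs in the same way on $F$, and its error exceeds $\eta$. So its average probability of success with $\varepsilon=\eta$ is at most $(k+1)(1+\Lambda_0/\eta)e^{-cn}$.

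*Cases (i)–(iii).* Let $R$ be the stated lower limit for $r$, and put $\eta=(r-R)/5$. Choose $\Lambda$ so that $\psi(t)\ge t+\eta$ for $t\ge\Lambda$.

We shall find a unit vector $b$, a unit functional $\varphi$ with $\varphi(b)=1$, a random vector $y'\in\ker\varphi$ with $\|y'\|\le R+4\eta$, and a possibly random seminorm $\nu\le\|\cdot\|$. They will have the following two properties, with $\delta\in(0,\eta]$ independent of $n$:

$$|\varphi(e)|+\delta\le\psi(\|e\|)\qquad\text{if }\nu(e)\ge R+\eta\text{ and }\|e\|\le\Lambda,\tag{19}$$

$$\mathbb P\big(\nu(x-y')\le R+3\eta\big)\le e^{-cn}\qquad\text{if }\|x\|\le\Lambda+1+2r.\tag{20}$$

Given these, put $x^*=y'+\delta b$ and

$$Z=\{x:\nu(x-x^*)\le R+2\eta,\ \|x-x^*\|\le\Lambda+1\}.$$

Choose a smooth $\chi\colon X\to[0,1]$ that is supported in $Z$ and equals $1$ where $\nu(x-x^*)\le R+\eta$ and $\|x-x^*\|\le\Lambda$. Define

$$Jx=x-\frac{\varphi(x)}\delta(b+x^*),\qquad F_0(x)=x-\varphi(x)b+b,\qquad F(x)=F_0(x)+\chi(x)\varphi(x)Jb.$$

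Then $J^{-1}x=x-\varphi(x)(b+x^*)$, so $\kappa$ can be chosen independently of $n$. Also,

$$J^{-1}F(x)-(x-x^*)=-(1-\chi(x))\big(\varphi(x-x^*)+\delta\big)b.$$

By (19) and the choice of $\Lambda$, the inequality in (A) holds on all of $X$. Moreover, $F'(x^*)=J$. Finally, (18) follows from (20) applied to $x-\delta b$.

In case (i), let $b$ be the first basis vector and $\varphi$ the first coordinate. Let $\nu$ be the $\ell_p$-norm of the other coordinates. Take $y'$ uniformly distributed in the ball of radius $R+4\eta$ of $\ker\varphi$. By comparison of volumes, the probability in (20) is at most $\big((R+3\eta)/(R+4\eta)\big)^{n-1}$. For $e$ as in (19), formula (5) gives

$$|\varphi(e)|^p\le\|e\|^p-(R+\eta)^p\le\psi(\|e\|)^p-\eta^p.$$

So (19) holds with $\delta=\eta^p/(p\,\psi(\Lambda)^{p-1})$.

In cases (ii) and (iii), we write $X=\ell_p^{2m}(W)$ with $p\ge2$. We need unit functionals $f,g$ on $W$ and a number $\lambda$ such that

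$$\|f\pm g\|\le\lambda,\qquad R=\sup_{t\ge0}(\lambda t-\psi(t)).\tag{21}$$

In case (ii), take $W=\ell_p^2$, $f=2^{-1/p'}(1,1)$, $g=2^{-1/p'}(1,-1)$ and $\lambda=2^{1/p}$.

In case (iii), take $W=\ell_2^2(E)$ and put $C=C_{NJ}(E)$. The map $(u,v)\mapsto(u+v,u-v)$ has norm $\sqrt{2C}$ on $W$. Its adjoint is given by the same formula. So there are $u,v\in E^*$ with

$$\|u\|^2+\|v\|^2=1,\qquad\|u+v\|^2+\|u-v\|^2=2C.$$

Put $f=(u+v,v-u)/\sqrt{2C}$ and $g=(u-v,u+v)/\sqrt{2C}$. Then (21) holds with $\lambda=\sqrt{2/C}$, because $\lambda^2/(2L)=1/(LC)$.

Use the isometric form of $X$ in which the sum over the $2m$ components is replaced by their average. Choose unit vectors $w_f,w_g\in W$ with $f(w_f)=g(w_g)=1$. Let $\xi_1,\dots,\xi_m$ be independent symmetric signs, and let $\xi_{m+j}=-\xi_j$. Put

$$b=(w_f,\dots,w_f),\qquad y'=(R+4\eta)(\xi_jw_g)_{j\le2m},$$

$$\varphi(x)=\frac1{2m}\sum_{j=1}^{2m}f(x_j),\qquad\Gamma(x)=\frac1{2m}\sum_{j=1}^{2m}\xi_jg(x_j),\qquad\nu=|\Gamma|.$$

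By (21), $|\varphi(e)|+\nu(e)\le\lambda\|e\|\le\psi(\|e\|)+R$. This gives (19) with $\delta=\eta$.

The event in (20) implies $\Gamma(x)\ge\eta$. We use Hoeffding's inequality [7]: a sum of independent variables whose ranges have lengths $l_j$ deviates from its mean by at least $t$, in a given direction, with probability at most $\exp(-2t^2/\sum l_j^2)$. Since $p\ge2$, the squares of the coefficients of $\xi_1,\dots,\xi_m$ in $\Gamma(x)$ add up to at most $\|x\|^2/m$. So the probability is at most $\exp\big(-\eta^2m/(2(\Lambda+1+2r)^2)\big)$, which proves (20).

*Case (iv).* For small $\delta>0$, we construct operators with $\|x^*\|=\sigma$ that satisfy (B) on all of $X$ with a constant $L_\delta$, where $L_\delta\to1$ as $\delta\to0$. Rescaling then gives the assertion.

Define the parameters

$$\beta=\frac\sigma{t_0}=0.532\ldots,\qquad\alpha=\frac{1-\beta}2=0.233\ldots,\qquad s_0=\frac\sigma\alpha,\qquad l_0=\sigma t_0-\frac{t_0^2}2=0.063\ldots,$$

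and the functions

$$l(s)=l_0+\sigma s,\qquad N(s)=|\alpha s-\sigma|+(1-\alpha)|s|.$$

By the second form of $Q$ in (6), the equality $Q(t_0)=0$ says that

$$l(s_0)=s_0-\sigma.\tag{22}$$

For $s\ge0$ we have $N(s)\ge\sigma+\beta s$ and

$$\tfrac12(\sigma+\beta s)^2-l(s)=\tfrac12(\sigma+\beta s-t_0)^2.$$

For $s\le0$ we have $N(s)=\sigma+|s|$. Since $0<l_0<\sigma^2/2$, it follows that

$$N(s)\ge\sigma,\qquad|l(s)|\le N(s)^2/2\qquad\text{for all }s.\tag{23}$$

*The hidden zero.* Fix an integer $k\ge8s_0/\delta$, and let $n=km$. Consider the vector in $\mathbb R^k$ that has $\lfloor\alpha k\rfloor$ entries equal to $1$, one entry equal to $\alpha k-\lfloor\alpha k\rfloor$, and zeros elsewhere. Let $x^*$ consist of $m$ independent random cyclic shifts of this vector, multiplied by $s_0/n$.

Write $s(x)$ for the sum of the coordinates of $x$. Put $z_0=(s_0/n)(1,\dots,1)$ and $v=(z_0-x^*)/(s_0-\sigma)$. Then

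$$\|x^*\|=s(x^*)=\sigma,\qquad\|v\|=s(v)=1.$$

Each coordinate of $(n/s_0)x^*$ can be coupled with a Bernoulli variable of mean $\alpha$ so that the two differ with probability at most $1/k$. Hence, for every $x$,

$$\mathbb E\|x-x^*\|\ge\alpha\|x-z_0\|+(1-\alpha)\|x\|-s_0/k\ge N(s(x))-\delta/8.$$

Each block contributes to $\|x-x^*\|$ a term whose range has length at most $2\sigma/m$. So the function $\Delta(x)=\|x-x^*\|-N(s(x))$, which has Lipschitz constant at most $2$, satisfies

$$\mathbb P\big(\Delta(x)\le-\delta/4\big)\le\exp(-\delta^2m/128)\tag{24}$$

by Hoeffding's inequality.

*The nonlinearity.* Write $s=s(x)$ and $u=\|x-x^*\|+\delta$. Both are $1$-Lipschitz functions of $x$, and $|s-\sigma|\le u$. Let

$$D(u,s)=\tfrac12(\sigma^2+u^2)-\tfrac14(u-s+\sigma)^2-\sigma s.$$

Then $\partial_uD=(u+s-\sigma)/2$ and $\partial_s(l+D)=(u-s+\sigma)/2$. These are nonnegative and add up to $u$. Moreover,

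$$D(u,0)=\tfrac14(u-\sigma)^2,\qquad D(\sigma,s)=-\tfrac14s^2,\qquad D(\sigma+\beta s,s)=\big(\tfrac12\beta^2-\alpha^2\big)s^2\ge0.\tag{25}$$

Define $h_1(x)=l(s)$ if $s\le0$, and $h_1(x)=l(s)+\min\{D(u,s),0\}$ if $s\ge0$. By the first formula in (25), $h_1$ is continuous, and so it is locally Lipschitz. If $u<\sigma$, then $s>0$, and the second formula gives $D(u,s)<0$. So the branch $h_1=l(s)$, whose slope is $\sigma$, is used only where $u\ge\sigma$. Therefore $\|h_1'\|\le u$ almost everywhere.

Next put

$$w=\tfrac12\max\{u^2-\delta\sigma,0\},\qquad h_2=\max\{-w,\min\{h_1,w\}\}.$$

Again $\|h_2'\|\le u$ almost everywhere. Also $h_2=0$ where $u^2\le\delta\sigma$.

We claim that $h_2(x)=l(s(x))$ if $\Delta(x)\ge-\delta/2$ or $\|x-x^*\|\ge10$. In the first case $u\ge N(s)+\delta/2$. Then (23) gives $w\ge|l(s)|$, and the third formula in (25) gives $D(u,s)\ge0$ for $s\ge0$. In the second case $|l(s)|\le u+1\le w$, and for $s\ge0$,

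$$D(u,s)\ge\tfrac14(u-\sigma)^2-\sigma(u+\sigma)>0.$$

Let $h$ be the convolution of $h_2$ with a smooth even probability density supported in $\bar B(0,\eta)$, where $\eta=\delta/16$. Such a convolution preserves affine functions. So $h(x)=l(s(x))$ outside the set

$$Z=\{x:\Delta(x)\le-3\delta/8,\ \|x-x^*\|\le11\},$$

which contains $x^*$. Also, $h=0$ on $\bar B(x^*,t_1)$, where $t_1=\sqrt{\delta\sigma}-2\delta$, and $\|h'(x)\|\le\|x-x^*\|+2\delta$ everywhere. Hence

$$\|h'(x)\|\le L_\delta\|x-x^*\|,\qquad L_\delta=1+2\delta/t_1\to1.\tag{26}$$

*The operator.* Define $J$ and $F$ by

$$J^{-1}x=x-\sigma s(x)v,\qquad F(x)=J\big(x-x^*-h(x)v\big).$$

Since $\|J^{-1}-I\|=\sigma<3/4$, we may take $\kappa=4$. We have $F(x^*)=0$ and $F'(x^*)=J$. Integrating (26) along segments gives (B) with constant $L_\delta$. Outside $Z$, formula (22) gives

$$x-x^*-l(s(x))v=x-z_0+\big(l(s_0)-l(s(x))\big)v=J^{-1}(x-z_0).$$

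So $F$ coincides there with the fixed operator $F_0(x)=x-z_0$. If $\bar B(x,\eta)$ meets $Z$, then $\Delta(x)\le-\delta/4$. Thus (18) follows from (24). ∎

**Corollary 3.2.**

*(a) The optimal radii are those listed in the table of Section 1.*

*(b) The largest number below which all radii are tractable in all norms is $R_1$ under (A), and $\sigma/L$ under (B).*

*(c) Let $E$ be a finite-dimensional normed space. In the Lipschitz case of (A), every radius $r<1/L$ is tractable in the spaces $\ell_2^m(E)$ if and only if $E$ is Euclidean.*

*Proof.* Under (A), compare Theorem 2.1(i), for $s=\min\{p,p'\}$, with Theorem 3.1(i) and (ii). The limits coincide for $p\le2$. For $p=\infty$ both equal $R_1$. In the Lipschitz case with $p\ge2$, both equal $2^{2/p-1}/L$.

Under (B), compare Theorem 2.1(iii) with Theorem 3.1(iv), and Theorem 2.1(ii) and (iv) with Theorem 3.1(v). This proves (a). Since every space has exponent $1$, it also proves (b).

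Part (c) follows from Theorem 2.1(ii), Theorem 3.1(iii) and the fact that $C_{NJ}(E)=1$ only for Euclidean $E$. ∎

**Remark 3.3.** In cases (i)–(iii) of Theorem 3.1, we have $\varphi(F_0(x))=1$, so $\|F_0(x)\|\ge\|F_0(x_0)\|$ for all $x$. There it is equally hard to find any zero of $F$. In case (iv) a method may well find a zero at $z_0$, more than four times as far from $x_0$ as $x^*$ is. The lower bound then concerns the nearby solution $x^*$.

## 4. Numerical Examples

We evaluate the radii for finite-dimensional versions of the two examples of [1], and for Hölder majorants. The radii belong to the methods of Theorem 2.1. They make no assertion about method (1).

**Example 4.1.** Example 3.1 of [1] is the operator

$$F_1(x,y,z)=\Big(e^x-1,\ \frac{e-1}2y^2+y,\ z\Big)^T,\qquad x^*=0,$$

for which the radius $0.0578$ is reported. Let $F$ consist of any number of copies of $F_1$ in separate variables, followed by an unknown invertible matrix $J$ satisfying (3).

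The matrix $J^{-1}F'(w)-I$ is diagonal. In every $\ell_p$-norm, its norm is at most $L\|w\|$ for $\|w\|\le\ln3$, where $L=2/\ln3$. Since $2/L=\ln3$, condition (B) holds. We obtain the radius $1/L=0.5493\ldots$ for $p=2$ and $p=\infty$, and $\sigma/L=0.4099\ldots$ for every $p$.

**Example 4.2.** Example 3.2 of [1] is the Hammerstein equation

$$x(s)=\frac12\int_0^1K(s,t)x(t)^2\,dt,\qquad K(s,t)=\min(s,t)-st,$$

in $C[0,1]$, with $x^*=0$ and reported radius $0.1214$. The trapezoidal rule with nodes $s_i=i/(n+1)$ gives

$$F(x)_i=x_i-\frac1{2(n+1)}\sum_{j=1}^nK(s_i,s_j)x_j^2.$$

We have $\frac1{n+1}\sum_jK(s_i,s_j)=s_i(1-s_i)/2\le1/8$. So (B) holds in $\ell_\infty^n$ with $L=1/8$, and Theorem 2.1(iv) applies to every $r<8$ on every mesh.

**Example 4.3.** For the Hölder majorant $\omega(t)=(t/r_0)^a$ with $0<a\le1$, formula (5) gives

$$R_s=r_0\,(1+a)^{-1/(as)}\Big(\frac a{1+a}\Big)^{1/s}.$$

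For $a=1/2$, the optimal radius under (A) is $4r_0/27=0.148\ldots r_0$ in $\ell_1^n$ and $\ell_\infty^n$. In $\ell_2^n$ it is $2r_0/\sqrt{27}=0.384\ldots r_0$.
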